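\documentclass[pra,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zd}{\mathbb{Z}_d}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the exponential learning advantage of conjugate states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum memory holding a state and its complex conjugate can reveal
properties that stay hidden from a much larger memory holding only the state.
King, Wan and McClean proved this for the displacement amplitudes of a system
of prime dimension $d$. Their magnitudes can be learned to precision $\eps$
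from $\mathcal O(\log d/\eps^4)$ measurements of $\rho\otimes\rho^*$, whereas
$\Omega(\sqrt d/(K^2\eps^2))$ measurements of $\rho^{\otimes K}$ are needed
when $K\le 1/(12\eps)$. Here we prove the lower bound in about a page. One
application of Parseval's identity replaces the operator norm calculations of
earlier proofs, and Pinsker's inequality is the only statistical tool. The
argument gives $d/(1600K^2\eps^2)$ measurements in every dimension, prime or
not. On $n$ qudits it shows that fewer than $d$ copies at a time are
insufficient for every local dimension $d$, including the multiples of four
left open by N\"oller, Tran, Gachechiladze and Kueng.
\end{abstract}

\maketitle

\section{Introduction}

The cost of learning about a quantum state depends on how many copies can be
measured together. With unrestricted joint measurements, shadow tomography
predicts a very large set of observables from few
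samples~\cite{aaronson}. For the magnitudes of Pauli expectation values, two
copies at a time are already enough, while one copy at a time is
exponentially worse~\cite{hkp,cchl}.

King, Wan and McClean~\cite{kwm} found that the displacement operators of a
$d$-level system behave differently. Their magnitudes are easy to learn from
$\rho\otimes\rho^*$ by a generalized Bell measurement, but hard to learn from
$\rho^{\otimes K}$, even for $K$ of order $1/\eps$. The hardness statement,
Theorem~1 of Ref.~\cite{kwm}, is the difficult half of this separation and is
our subject. Its proof builds on Refs.~\cite{cchl,hierarchy}. It reduces to
rank-one measurements, attaches a random sign to the hard states, and splits
the likelihood ratio into even and odd parts. These are controlled by operator
norms of phase-space sums on up to $2K$ registers, which are evaluated by
linear algebra over the field $\Zd$.

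Later work has broadened and sharpened the result. Coroi and Oh~\cite{coroi}
proved a continuous-variable analogue. Closest to the present paper,
N\"oller, Tran, Gachechiladze and Kueng~\cite{noller} treated $n$ qudits with
$K<d$. They start from a theorem of Chen, Gong and Ye~\cite{cgy}, proved by
martingale concentration, which reduces the problem to a $\chi^2$ divergence.
They bound this divergence by operator norms on up to $2K$ registers, and
estimate the norms according to the prime factorization of $d$. For prime
$d>K$ their estimates already improve $\sqrt d$ to $d$, so we do not claim
that improvement as new. Subramanian, Kwon and Jiang~\cite{skj} also
sharpened the state learning bounds, as a corollary of a general lower bound
for learning channels.

In this work we give a direct proof, which needs no doubled system, no
operator norm lemma and no martingale theorem. Our observation is that each
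term in the expansion of $K$ copies of a hard state is governed by a single
collective coordinate in $\Zd$. Parseval's identity in that coordinate bounds
the term in a few lines. The calculation has no cases: it is the same for
prime and composite $d$, and for $K<d$ and $K\ge d$.

The other ingredients are borrowed. The hard states are those of
Ref.~\cite{noller}, a variant of those in Ref.~\cite{kwm}. Estimating a tensor
power term by term is common to Refs.~\cite{kwm,cgy,noller}. We handle
adaptivity by computing relative entropies under one reference distribution,
as in the bandit lower bound of Auer, Cesa-Bianchi, Freund and
Schapire~\cite{auer}. Our one lemma is an uncertainty relation of the type
studied by Makuta, Kuzaka and Augusiak~\cite{makuta} using frustration graphs.
We assume no result from any of these papers.

\section{Learning with and without the conjugate state}

Let $d\ge2$ and $\omega=e^{2\pi i/d}$. The shift and clock operators on
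$\mathbb C^d$ are $X\ket j=\ket{j+1}$ and $Z\ket j=\omega^j\ket j$, where
$j\in\Zd=\{0,\dots,d-1\}$.

\begin{definition}
For $v=(q,p)\in\Zd^2$, the \emph{displacement operator} $D_v$ and the
\emph{displacement amplitude} $y_v$ of a state $\rho$ are
\begin{equation}
D_v=e^{i\pi qp/d}X^qZ^p,\qquad y_v=\Tr(D_v\rho).
\end{equation}
\end{definition}

\begin{task}\label{task}
For an arbitrary unknown state $\rho$, output estimates of all the magnitudes
$|y_v|$ which, with probability at least $2/3$, are all correct to within
$\eps$.
\end{task}

A \emph{$K$-copy protocol with $T$ measurements} runs for $T$ rounds. In each
round it applies an arbitrary POVM to a fresh $\rho^{\otimes K}$. The POVM may
depend on all earlier outcomes, and only classical information is kept between
rounds. This is the model of Ref.~\cite{kwm}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $K\ge1$ and $0<\eps\le1/12$. A $K$-copy protocol which solves
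Task~\ref{task} with $T$ measurements satisfies
\begin{equation}\label{eq:main}
T\ \ge\ \frac{d\,e^{-24K\eps}}{216\,K^2\eps^2}.
\end{equation}
In particular, if $K\le1/(12\eps)$ then $T\ge d/(1600K^2\eps^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition $K\le1/(12\eps)$
forces $\eps\le1/12$, so Theorem~\ref{thm:lower} contains Theorem~1 of
Ref.~\cite{kwm} over its whole range of parameters. It also applies to larger
memories: $\Omega(\sqrt d/\log^2d)$ measurements are needed whenever
$K\le\ln d/(48\eps)$.

The other half of the separation is Theorem~2 of Ref.~\cite{kwm}. For
completeness we give their algorithm and its analysis in
Appendix~\ref{app:upper}.

\begin{theorem}[\cite{kwm}]\label{thm:upper}
With probability at least $1-\delta$, all $y_v$ can be learned to within
$\eps$, each up to a sign, from
$N=\lceil4\eps^{-4}\ln(4d^2/\delta)\rceil$ measurements of
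$\rho\otimes\rho^*$. Each measurement uses one modular addition and one
Fourier transform, and each estimate takes $\mathcal O(N)$ arithmetic
operations.
\end{theorem}

It matters that $\rho$ and $\rho^*$ are measured together. Measuring $\rho^*$
with a POVM $\{M_z\}$ gives the same statistics as measuring $\rho$ with
$\{M_z^*\}$. Hence, for $\eps\le1/12$, the case $K=1$ of
Theorem~\ref{thm:lower} also gives the $\Omega(d/\eps^2)$ bound for single
copies of $\rho$ and $\rho^*$, which is proved separately as Theorem~3 of
Ref.~\cite{kwm}.

\section{Many copies, one coordinate}

We briefly explain the mechanism. The hard states are proportional to
$I+3\eps(D_v+D_v^{-1})$. Their $K$th tensor powers are therefore combinations
of the operators
\begin{equation}
D_v^{\otimes s}:=D_v^{s_1}\otimes\dots\otimes D_v^{s_K},
\qquad s\in\{-1,0,1\}^K .
\end{equation}
Up to a phase independent of $x\in\Zd^K$, such an operator acts as
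\begin{equation}\label{eq:action}
\ket x\ \longmapsto\ \omega^{p\,(s\cdot x)}\ket{x+qs}.
\end{equation}
The collective coordinate $j=s\cdot x$ thus determines the phase
$\omega^{pj}$ and is shifted by $kq$, where $k=s\cdot s$ is the number of
nonzero entries of $s$. As for a single qudit, a state cannot be insensitive
to most of these phases and also to most of these shifts, unless $k$ shares a
large factor with $d$. Lemma~\ref{lem} makes this precise.

The same formula shows why conjugate copies help. Conjugation reverses the
sign of $p$, so a register holding $\rho^*$ enters the collective coordinate
with the opposite sign. A term involving $k_+$ ordinary and $k_-$ conjugate
registers then has shift $(k_+-k_-)q$. For $k_+=k_-=1$ the shift vanishes, and
the operators can all be measured at once.

\section{Application: A memory threshold in every local dimension}

On $n$ qudits the displacement operators are the products
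$D_{v_1}\otimes\dots\otimes D_{v_n}$, and Task~\ref{task} asks for all
$d^{2n}$ magnitudes. The $d$th tensor powers of these operators commute.
N\"oller \emph{et al.}~\cite{noller} used this to solve the task with
$\mathcal O(n\log d/\eps^{2d})$ measurements of $\rho^{\otimes d}$. They
proved that for $K<d$ the cost is exponential in $n$, provided that
$4\nmid d$. Their norm bound is trivial for $d=4,8,16,\dots$, and they asked
whether $d/2$ copies at a time might suffice there. Our proof shows that they
do not.

\begin{theorem}\label{thm:n}
Let $d\ge2$, $n,K\ge1$ and $0<\eps\le1/12$, and let $g$ be the largest divisor
of $d$ with $g\le K$. A $K$-copy protocol which solves Task~\ref{task} on $n$
qudits with $T$ measurements satisfies
\begin{equation}
T\ \ge\ \Big(\frac dg\Big)^{n}\frac{e^{-24K\eps}}{216\,K^2\eps^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:n}. Since $d/g\ge2$ whenever $K<d$, the cost
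drops from exponential to at most linear in $n$ exactly at $K=d$, for every
$d$.

\section{Conclusions and outlook}

The need for conjugate states follows from an uncertainty relation for one
collective coordinate. Applying it to each term before squaring avoids the
cross terms on $2K$ registers whose norms had to be computed in
Refs.~\cite{kwm,noller}, and the arithmetic conditions on $d$ disappear with
them. The triangle inequality that combines the terms may be wasteful, and we
do not claim that the dependence on $K$ in Eq.~\eqref{eq:main} is optimal. It
would be interesting to find an equally short argument for memories well
beyond $K\sim\log d/\eps$.

\appendix

\section{Background}

The clock and shift operators satisfy $Z^pX^q=\omega^{qp}X^qZ^p$, and $X^qZ^p$
is traceless unless $q\equiv p\equiv0\pmod d$. The commutation relation shows
that $D_v^{\pm1}$ equals $X^{\pm q}Z^{\pm p}$ up to a phase, which gives
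Eq.~\eqref{eq:action}. It also shows that $D_v^2=\omega^{2qp}X^{2q}Z^{2p}$,
which gives the following.

\begin{fact}\label{fact}
For $v\ne0$ the unitary $D_v$ is traceless, and $D_v^2$ is either traceless or
the identity.
\end{fact}

We write $\KL(P\|Q)=\E_P\ln(P/Q)$ for the relative entropy. Pinsker's
inequality~\cite{cover} states that $\KL(P\|Q)\ge2\,(P(E)-Q(E))^2$ for every
event $E$.

Any random coins used by a protocol are regarded as part of its measurement
outcomes. We write POVMs as discrete families $\{M_z\}$ of nonzero operators.
This is only notation. In finite dimension a general POVM has the form
$M(\mathrm dz)=\sigma_z\Tr M(\mathrm dz)$ with density matrices $\sigma_z$,
and the sums over outcomes below become integrals.

\section{Learning with the conjugate state}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The addition $\ket{j,l}\mapsto\ket{j,j+l}$ conjugates $A=X\otimes X^{-1}$ to
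$X\otimes I$, and $B=Z\otimes Z$ to $I\otimes Z$. Following it with a Fourier
transform on the first register and a standard basis readout therefore
measures $A$ and $B$ jointly. Let $\alpha,\beta$ be the observed eigenvalues.
Since $A^qB^p=D_v\otimes D_v^T$ and $\rho^*=\rho^T$,
\begin{equation}
\E[\alpha^q\beta^p]=\Tr(D_v\rho)\Tr(D_v^T\rho^T)=y_v^2 .
\end{equation}
Let $u_v$ be a square root of the average of $\alpha^q\beta^p$ over $N$ runs.
By Hoeffding's inequality~\cite{hoeffding}, an average of $N$ independent
variables in $[-1,1]$ deviates from its mean by more than $t$ with probability
at most $2e^{-Nt^2/2}$. Apply this to the real and imaginary parts with
$t=\eps^2/\sqrt2$. Except with probability $4d^2e^{-N\eps^4/4}\le\delta$,
every $v$ satisfies $|u_v-y_v|\,|u_v+y_v|=|u_v^2-y_v^2|\le\eps^2$, so one of
the two factors is at most $\eps$.
\end{proof}

\section{Sample complexity lower bounds}

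\subsection{One qudit}\label{app:lower}

Set $a=6\eps\le1/2$, and for $v\neq0$ define
\begin{equation}
R_v=I+\frac a2\big(D_v+D_v^{-1}\big),\qquad \rho_v=\frac{R_v}{d}.
\end{equation}
We have $R_v\succeq(1-a)I$ and $\Tr R_v=d$, so $\rho_v$ is a state. We deduce
Theorem~\ref{thm:lower} from the hardness of detecting these states.

\begin{proposition}\label{prop}
Suppose that a $K$-copy protocol with $T$ measurements gives the right answer,
with probability at least $2/3$, on each of the following inputs:
\begin{itemize}
\item \emph{(YES)} $\rho=\rho_v$ with $v\ne0$;
\item \emph{(NO)} $\rho=I/d$.
\end{itemize}
Then $T\ge d\,e^{-4Ka}/(6K^2a^2)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} using Proposition~\ref{prop}]
All amplitudes of $I/d$ with $v\ne0$ vanish, whereas Fact~\ref{fact} gives
$\Tr(D_v\rho_v)=3\eps\,(1+\Tr(D_v^2)/d)\ge3\eps$. A protocol for
Task~\ref{task} can therefore distinguish the two cases, by answering YES when
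some estimate with $v\ne0$ exceeds $\eps$. Substituting $a=6\eps$ gives
Eq.~\eqref{eq:main}. The last claim of the theorem follows from
$216e^2<1600$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{One outcome.} Let $M$ be a POVM element on $K$ copies, and put
$\sigma=M/\Tr M$. The probability of this outcome on input $\rho_v$, divided
by its probability on input $I/d$, is
\begin{equation}\label{eq:floor}
L_v(\sigma)=\Tr\big(\sigma R_v^{\otimes K}\big)\ \ge\ (1-a)^K\ \ge\ e^{-2Ka}.
\end{equation}
Expanding the tensor power gives
\begin{equation}
L_v(\sigma)-1=\sum_{s\in\{-1,0,1\}^K\setminus\{0\}}
(a/2)^{s\cdot s}\,\Tr\big(\sigma D_v^{\otimes s}\big).
\end{equation}
There are $2^k\binom Kk$ vectors $s$ with $k$ nonzero entries. By
Lemma~\ref{lem} below, each of their traces has $\ell^2$ norm at most
$\sqrt{kd}\le k\sqrt d$ as a function of $v$. The triangle inequality gives
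\begin{equation}\label{eq:l2}
\Big(\sum_{v\ne0}\big(L_v(\sigma)-1\big)^2\Big)^{1/2}
\le\sqrt d\,\sum_{k=1}^Kk\binom Kka^k
=\sqrt d\,Ka(1+a)^{K-1}\le\sqrt d\,Ka\,e^{Ka}.
\end{equation}

\emph{The whole protocol.} Let $P$ and $P_v$ be the distributions of the full
sequence of outcomes on inputs $I/d$ and $\rho_v$. Such a sequence determines
the normalized POVM elements $\sigma_1,\dots,\sigma_T$ that were observed, and
its likelihood ratio is $P_v/P=\prod_tL_v(\sigma_t)$.

Each factor has mean one under $P$. Indeed, if the earlier outcomes select the
POVM $\{M_z\}$, its conditional mean is $\sum_z\Tr(M_z\rho_v^{\otimes K})=1$.
Using $-\ln x\le1/x-1=(1-x)+(x-1)^2/x$ and Eq.~\eqref{eq:floor}, we obtain
\begin{equation}\label{eq:kl}
\KL(P\|P_v)=\sum_{t=1}^T\E_P\big[-\ln L_v(\sigma_t)\big]
\le e^{2Ka}\sum_{t=1}^T\E_P\big[(L_v(\sigma_t)-1)^2\big].
\end{equation}
The probabilities of answering YES under $P$ and $P_v$ differ by at least
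$1/3$, so the left side is at least $2/9$ by Pinsker's inequality. Now sum
over $v\ne0$. Since $P$ does not depend on $v$, Eq.~\eqref{eq:l2} applies
inside the expectation, and
\begin{equation}\label{eq:end}
\frac{d^2}6\ \le\ \frac29\,(d^2-1)\ \le\ T\,d\,K^2a^2e^{4Ka}.
\end{equation}
This is the claimed bound.
\end{proof}

\begin{lemma}\label{lem}
Let $s\in\{-1,0,1\}^K$ have $k\ge1$ nonzero entries. Every density matrix
$\sigma$ on $(\mathbb C^d)^{\otimes K}$ satisfies
\begin{equation}
\sum_{v\in\Zd^2}\big|\Tr\big(\sigma D_v^{\otimes s}\big)\big|^2
\ \le\ d\gcd(k,d)\ \le\ kd .
\end{equation}
\end{lemma}

\begin{proof}
For $j\in\Zd$ let $w_j=\sum_{x:\,s\cdot x=j}\sigma_{x,x}$, so that $w_j\ge0$
and $\sum_jw_j=1$. Fix $q$. By Eq.~\eqref{eq:action} and Parseval's identity
on $\Zd$,
\begin{equation}
\sum_p\big|\Tr\big(\sigma D_{(q,p)}^{\otimes s}\big)\big|^2
=\sum_p\Big|\sum_j\omega^{pj}\sum_{x:\,s\cdot x=j}\sigma_{x,x+qs}\Big|^2
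=d\sum_j\Big|\sum_{x:\,s\cdot x=j}\sigma_{x,x+qs}\Big|^2
\le d\sum_jw_j\,w_{j+kq}.
\end{equation}
The last step is Cauchy--Schwarz, using
$|\sigma_{x,x'}|^2\le\sigma_{x,x}\sigma_{x',x'}$ and
$s\cdot(x+qs)=s\cdot x+kq$. As $q$ runs over $\Zd$, the product $kq$ takes
each value at most $\gcd(k,d)$ times. Hence $\sum_qw_{j+kq}\le\gcd(k,d)$, and
summing over $q$ proves the lemma.
\end{proof}

\subsection{$n$ qudits}\label{app:n}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
Repeat the argument with $q,p\in\Zd^n$, the states $\rho_v=R_v/d^n$, and the
reference state $I/d^n$. Fact~\ref{fact} passes to tensor products, so the
reduction to the distinguishing task is the same. Equations~\eqref{eq:floor}
and~\eqref{eq:kl} are also unchanged.

In Lemma~\ref{lem}, each $x_i$ and the coordinate $j=\sum_is_ix_i$ now lie in
$\Zd^n$. The shift is $x_i\mapsto x_i+s_iq$ and the phase is
$\omega^{p\cdot j}$. Parseval's identity contributes a factor $d^n$, and $kq$
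takes each value at most $\gcd(k,d)^n$ times. For $1\le k\le K$ we have
$\gcd(k,d)\le g$, so the sum in the lemma is at most $(gd)^n$.

Consequently Eq.~\eqref{eq:l2} holds with $(gd)^{n/2}$ in place of $\sqrt d$.
Summing Eq.~\eqref{eq:kl} over the $d^{2n}-1$ nonzero labels gives
\begin{equation}
\frac{d^{2n}}6\ \le\ T\,(gd)^nK^2a^2e^{4Ka},
\end{equation}
and substituting $a=6\eps$ finishes the proof.
\end{proof}

\end{document}
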